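# Two-Bidder Preference Elicitation with Few Goods and Many Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many queries are needed to divide a fixed number $d\ge2$ of goods, each available in many identical units, optimally between two bidders. Suppose that each bidder has a boolean DNF preference (an XOR bid) with $m$ terms, and that the supplies are polynomial in $m$. Learning such a preference takes about $m^{\lfloor d/2\rfloor}$ value queries. We show that an optimal allocation can be found with $O(m^{\sqrt{d/2}+\varepsilon})$ value queries, for every $\varepsilon>0$. We also show that $\Omega(m^{\lfloor\sqrt{d/2}\rfloor})$ queries are necessary, even with randomization and item-price demand queries. So when $d/2$ is a perfect square, the exponent of elicitation is exactly the square root of the exponent of learning. For polynomially bounded integer values, both elicitation bounds hold with $d+1$ in place of $d$.

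**Keywords:** preference elicitation, query learning, multi-unit auctions, lower bounds.

## 1. Introduction

Many allocation problems involve few kinds of goods and many units of each. Two projects might share the processors, memory and storage of a computing center. Each project can be run in a number of configurations, and each configuration needs a certain amount of every resource. The manager does not know the configurations, but can ask a project what a given share would be worth to it. How many such questions does it take to find the best division?

Blum, Jackson, Sandholm and Zinkevich (2004) compared this kind of task, called *preference elicitation*, with learning the preferences exactly. For DNF preferences over $n$ distinct items, their comparison rests on two examples. The first is due to Angluin (1988). It hides a term among $n/2$ pairs of shoes and forces a learner to make $2^{\Omega(n)}$ value queries, but Blum et al. show that it is easy for an elicitor. The second is their own. One bidder wants a row of a square grid, the other wants a column, and elicitation takes $2^{\Omega(\sqrt n)}$ queries.

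These examples suggest that passing from learning to elicitation takes a square root in the exponent. We prove a sharp form of this statement for a fixed number of goods with many units. The extremal instance combines the two examples: it is a grid with a stock of left and right shoes in each position.

### 1.1 Elicitation and Learning with Many Units

Fix the number of goods $d\geq 2$, and let two bidders have DNF preferences with $m$ terms each. For this summary, assume that supplies and values are integers bounded by a polynomial in $m$. The algorithms depend only polylogarithmically on these numbers.

For boolean preferences, exact learning from value queries has exponent $\lfloor d/2\rfloor$ (Observation 1). We prove that the number of queries needed for elicitation lies between

$$\Omega\big(m^{\lfloor\sqrt{d/2}\rfloor}\big)\qquad\text{and}\qquad O\big(m^{\sqrt{d/2}+\varepsilon}\big).$$

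The lower bound (Theorem 1) allows randomization, as well as demand queries that price every unit separately. The upper bound (Theorem 4) is deterministic and uses only value queries. With 8 goods, for instance, the exponents of learning and elicitation are 4 and 2. With 18 goods they are 9 and 3.

Both theorems allow the bidders to have different numbers of terms. For every factorization $d=2rs$, they show that preferences with $O(N^s)$ and $O(N^r)$ terms take $N^{rs+o(1)}$ queries to elicit in the worst case. In this two-parameter form, the upper bound is attained for every even $d$.

We then show that integer values affect both bounds exactly as one extra good does (Theorems 8 and 9). Finally, we note that the exponent remains $\Theta(\sqrt d)$ for any fixed number of bidders, and we give two open problems.

### 1.2 Related Work

Preference elicitation in combinatorial auctions was proposed by Conen and Sandholm (2001). The closest work to ours is that of Blum et al. (2004), from which we take the row and column bidders and the hidden complementary pair of terms. Their lower bound grows with the number of distinct goods, so it is a constant in our setting. Conversely, our constants depend on $d$, and we make no claim about their open problem on one unit each of $n$ goods.

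Nisan and Segal (2006) prove communication lower bounds for general preferences. Communication arguments cannot give our lower bound, since our preferences can be sent in $O(m\log m)$ bits. Lahaie and Parkes (2004) show that DNF preferences are easy to elicit when demand queries may price whole bundles, and Blumrosen and Nisan (2009) compare bundle prices with item prices. For multi-unit auctions with one or a few goods, Dobzinski and Nisan (2010) and Krysta et al. (2015) give truthful approximation mechanisms. Goldberg et al. (2020) study query learning of a different multi-unit bidding language. For our problem, the best earlier upper bound we know of comes from learning one bidder completely, and we know of no earlier lower bound with an exponent above 1.

Several of our tools come from other areas. Interleaved families of axis-parallel objects, and the classification of an object by the directions in which it spans a region, appear in work on binary space partitions (Paterson and Yao, 1992, Dumitrescu et al., 2004). The averaging argument that finds a popular element in an intersecting family is used by Naor and Wool (1998) for quorum systems. Our hard instance uses the points of Halton (1960), whose empty boxes were bounded by Rote and Tichy (1996).

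## 2. Notation and Definitions

There are $d$ goods. Good $k$ has $u_k\le L$ identical units, where $L\ge2$. A *bundle* is a vector in $X=\prod_k\{0,\dots,u_k\}$, and bundles are compared coordinatewise. Given two bidders with preferences $f$ and $g$, the elicitor must output an $x\in X$ that maximizes the *welfare* $f(x)+g(u-x)$.

**Preferences:** A *term* is a bundle $a$ together with a positive integer value $v$. A set of terms defines the *DNF preference*

$$f(x)=\max\{v:\ (a,v)\text{ is a term and }a\le x\},$$

where an empty maximum is 0. The preference is *boolean* if every term has value 1. In that case we identify a term with its bundle, and call the bidder *satisfied* when $f(x)=1$. The elicitor knows the supplies and upper bounds on the numbers and values of the terms. Constants in asymptotic notation may depend on $d$ and on any other parameter described as fixed.

**Queries:** A *value query* names a bidder and a bundle, and returns the bidder's value for it. A *demand query* gives every individual unit a nonnegative price. A bidder takes the cheapest units of each good first, so a bundle costs

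$$\pi(x)=\sum_k\pi_k(x_k),$$

where each $\pi_k$ is convex and nondecreasing, with $\pi_k(0)=0$. We call such a $\pi$ a *price function*, and extend each $\pi_k$ to real arguments by linear interpolation. The bidder returns the lexicographically smallest bundle maximizing $f(x)-\pi(x)$. A lower bound under this rule also holds when ties may be broken arbitrarily.

## 3. Multi-Unit DNF Preferences

We begin with the cost of learning, which follows from known facts. Throughout this section we group the goods in twos, as the left and right shoes of one *style*.

**Observation 1** *Fix $d\ge2$. A boolean DNF preference with $m$ terms can be learned exactly with $O(m^{\lfloor d/2\rfloor}+m\log L)$ value queries. For some $L=O(m)$, learning requires $\Omega(m^{\lfloor d/2\rfloor})$ value queries.*

**Proof** For the upper bound we follow Gunopulos et al. (1997). Repeatedly query a maximal bundle containing no known term, until all such bundles have been answered 0. If an answer is 1, lower the coordinates one at a time by binary search. This finds a new term with $O(\log L)$ queries. If an answer is 0, the bundle is a maximal zero of the target. For any $p$ vectors in $\mathbf N^d$, the set of vectors that dominate none of them has $O(p^{\lfloor d/2\rfloor})$ maximal elements (Agnarsson, 1997). Apply this to the $m$ terms and the $d$ vectors that have $u_k+1$ in one coordinate $k$ and zeros elsewhere.

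For the lower bound we adapt Angluin's example. Take $\lfloor d/2\rfloor$ styles, with $L=2N$ units of every good. For each style and each even $y\in[0,L]$, include a public term asking for $y$ left and $L-y$ right shoes of that style. Add one hidden term asking for $z_j$ left and $L-z_j$ right shoes of every style $j$, where all $z_j$ are odd. There are $O(N)$ terms. A bundle containing two candidates for the hidden term also contains a public term. So each informative query tests at most one of the $N^{\lfloor d/2\rfloor}$ candidates. ■

Once one bidder has been learned, $m+1$ more queries find an optimal allocation (Blum et al., 2004, Observation 1). The next theorem limits how much can be saved over this approach.

**Theorem 1** *Fix integers $r,s\ge1$ and $d\ge2rs$. Let $N\ge2$, and let every good have $L=3N^{\max(r,s)}$ units. Suppose a randomized elicitor finds an optimal allocation with probability at least $2/3$ for all pairs of boolean DNF preferences with at most $rN^s+1$ and $sN^r+1$ terms. Then it makes $\Omega(N^{rs})$ queries in the worst case, even if it may use both value and demand queries.*

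Taking $r=s=\lfloor\sqrt{d/2}\rfloor$ gives the bound $\Omega(m^{\lfloor\sqrt{d/2}\rfloor})$ for $m$ terms per bidder, with $L=O(m)$.

Write $L=3M$. For $e\in\{0,1,2\}$, let $Y_e=\{e,e+3,\dots,e+3(M-1)\}$. We need a small set of points that a random point is unlikely to beat under any separable convex cost.

**Lemma 2** *Fix $b\ge1$ and $e\in\{0,1\}$, and suppose $N^b\le M$. There is a nonempty set $P\subseteq Y_e^b$ of at most $N^b$ points with the following property. If $c(y)=\sum_{j=1}^b c_j(y_j)$, where each $c_j$ is continuous and convex on $[0,L]$, and $z$ is uniform in $Y_2^b$, then*

$$\Pr\Big[c(z)<\min_{p\in P}c(p)\Big]=O(N^{-b}).$$

*The implied constant depends only on $b$.*

**Proof** Let $q_1,\dots,q_b$ be the first $b$ primes. For an integer $i\geq0$, let $\phi_q(i)\in[0,1)$ be obtained by reflecting the base-$q$ digits of $i$ about the radix point. The Halton points are $(\phi_{q_1}(i),\dots,\phi_{q_b}(i))$ for $0\le i<N^b$.

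Put $A=\prod_j2q_j$. We recall why every box in $[0,1)^b$ of volume at least $AN^{-b}$ contains a Halton point. If side $j$ has length $w_j$, it contains an interval $[hq_j^{-n_j},(h+1)q_j^{-n_j})$, with $h$ and $n_j$ integers, such that $q_j^{-n_j}>w_j/(2q_j)$. Requiring $\phi_{q_j}(i)$ to lie in this interval prescribes $i$ modulo $q_j^{n_j}$. By the Chinese remainder theorem, all $b$ requirements are met by some $i<\prod_jq_j^{n_j}\le N^b$.

Let $P$ be the image of the Halton points under the coordinatewise map $y\mapsto e+3\lfloor My\rfloor$. It follows that

$$\text{a box that misses }P\text{ contains fewer than }AM^bN^{-b}\text{ points of }Y_e^b.\tag{1}$$

Let $y^*$ minimize $c$ over $[0,L]^b$, and let $\Delta=\min_Pc-c(y^*)$. We may assume $\Delta>0$, since otherwise the event is empty. The event implies that each $z_j$ lies in the interval

$$I_j=\{y\in[0,L]:\ c_j(y)<c_j(y_j^*)+\Delta\}.$$

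Shrink $I_j$ toward $y_j^*$ by a factor of $b$, and call the result $J_j$. By convexity, $c_j<c_j(y^*_j)+\Delta/b$ on $J_j$. Hence the box $\prod_jJ_j$ misses $P$.

If some $J_j$ has length $|J_j|<6$, then $I_j$ contains at most $2b+1$ points of $Y_2$. The probability is then at most $(2b+1)/M\le(2b+1)N^{-b}$.

Otherwise each $J_j$ contains at least $|J_j|/3-1\ge|J_j|/6$ points of $Y_e$. Each $I_j$ contains at most $b|J_j|/3+1\le b|J_j|/2$ points of $Y_2$, which is at most $3b$ times as many. By (1), the probability is at most $(3b)^bAN^{-b}$. ■

We now build the instance. Arrange $rs$ styles in a grid with $r$ rows and $s$ columns. Neither bidder wants any of the remaining goods.

For the *row bidder*, taking a style *at position* $y$ means taking $y$ left shoes and $L-y$ right shoes. For the *column bidder*, it means taking $L-y$ left shoes and $y$ right shoes. Thus both bidders can take the same style exactly when their positions are equal.

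Let $P\subseteq Y_0^s$ and $P'\subseteq Y_1^r$ be given by Lemma 2, and let $z$ be uniform in $Y_2^{r\times s}$. The terms are as follows.

- For each row $i$ and each $p\in P$, the row bidder has a *public* term that takes style $(i,j)$ at position $p_j$, for $j=1,\dots,s$.
- For each column $j$ and each $p\in P'$, the column bidder has a *public* term that takes style $(i,j)$ at position $p_i$, for $i=1,\dots,r$.
- Each bidder has one *hidden* term, which takes every style $(i,j)$ at position $z_{ij}$.

Call the resulting preferences $f_z$ and $g_z$. Let $f_0$ and $g_0$ be the preferences given by the public terms alone.

Any term of one bidder shares a style with any term of the other. Their positions there differ modulo 3 unless both terms are hidden. So only the two hidden terms fit together. They use up all the shoes, and therefore an optimal allocation determines $z$.

**Lemma 3** *For either bidder and any price function $\pi$, the probability that the bidder's hidden term is strictly cheaper than all of that bidder's public terms is $O(N^{-rs})$.*

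**Proof** Consider the row bidder. Let $c^{(i)}(y)$ be the price of taking the styles of row $i$ at positions $y_1,\dots,y_s$, and nothing else. Style $(i,j)$ contributes a convex function of $y_j$ plus a convex function of $L-y_j$, so Lemma 2 applies to $c^{(i)}$.

Let $z_i$ be row $i$ of $z$. Prices are nonnegative, so the hidden term costs at least $c^{(i)}(z_i)$. The event therefore implies $c^{(i)}(z_i)<\min_Pc^{(i)}$ for every $i$. These $r$ events are independent, and each has probability $O(N^{-s})$.

For the column bidder, the same argument gives $s$ independent events of probability $O(N^{-r})$ each. ■

**Proof of Theorem 1** We first show that a fixed query gets different answers from $f_z$ and $f_0$ with probability $O(N^{-rs})$. The argument for $g_z$ and $g_0$ is identical.

A value query $x$ gets different answers only if it contains the hidden term and no public term. Under the price function $\pi(y)=\sum_k\max(0,y_k-x_k)$, the hidden term is then free and every public term has positive cost. So Lemma 3 applies.

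For a demand query, add $\xi^k$ to the price of each unit of good $k$. There are finitely many preferences and bundles under consideration. So for small enough $\xi>0$, this changes no answer and makes every maximizer unique. Let $\pi$ be the new price function, and let $x$ be the answer of $f_z$. If $f_z(x)=f_0(x)$, then $x$ is also the answer of $f_0$, because $f_0\le f_z$. Otherwise $x$ contains the hidden term and no public term. By uniqueness, $\pi(x)<\pi(a)$ for every public term $a$. The hidden term costs at most $\pi(x)$, so Lemma 3 applies again.

Now fix the random choices of an elicitor that makes at most $q$ queries, and run it on $(f_0,g_0)$. Except with probability $O(qN^{-rs})$ over $z$, it sees the same answers on $(f_z,g_z)$ and gives the same output. That output is optimal for at most one $z$. Its success probability is therefore at most $O(qN^{-rs})+M^{-rs}$, where $M^{-rs}\le1/2$. Averaging over the random choices gives $q=\Omega(N^{rs})$. ■

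The optimal welfare in this instance is 2, and every other allocation has welfare at most 1. So the bound also applies to finding an allocation with more than half the optimal welfare.

## 4. A Matching Algorithm

We now show that, up to an arbitrarily small loss in the exponent, no instance with the same parameters is harder than the grid of shoes.

**Theorem 4** *Fix $d\ge1$ and reals $\sigma,\tau,\varepsilon>0$, and let $\rho=\sqrt{d\sigma\tau/2}$. For two boolean DNF preferences with at most $m^\sigma$ and $m^\tau$ terms, an optimal allocation can be found deterministically with*

$$O\big(m^{\rho+\varepsilon}\log^CL+(m^\sigma+m^\tau)\log L\big)$$

*value queries, where $C$ depends only on the fixed parameters.*

The case $\sigma=\tau=1$ gives the bound in Section 1.1. The case $d=2rs$, $\sigma=s$, $\tau=r$ gives $\rho=rs$, which matches Theorem 1.

The algorithm maintains a set of known terms. It covers $X$ by boxes, in each of which some bidder has no usable known term. One query at a corner of such a box either rules out the whole box or leads to a new term. Rebuilding the cover after every new term would cost an extra factor equal to the number of terms. We therefore first construct a family of boxes that changes little as terms arrive, and then show that it always contains a cover.

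### 4.1 Cutting Boxes

We describe an allocation by the first bidder's share $x$. Call the first bidder's terms *red* and the second bidder's terms *blue*. For each good $k$, a red term $a$ requires $x_k>a_k-\frac12$, and a blue term $a'$ requires $x_k<u_k-a'_k+\frac12$. We call the half-integer on the right the term's *$k$-wall*.

A *box* is a product $Q=\prod_kQ_k\subseteq X$ of nonempty integer intervals. A term is *live* in $Q$ if some point of $Q$ meets all its requirements. Its *shape* in $Q$ is then the set of goods $k$ for which its $k$-wall lies between $\min Q_k$ and $\max Q_k$. For a good outside the shape, every point of $Q$ meets the requirement.

We say that the known terms are *in conflict* if no allocation satisfies both a known red term and a known blue term.

**Lemma 5** *Suppose the known terms are in conflict, and a known red term and a known blue term are both live in $Q$. Then there is a good $k$ that belongs to both shapes and for which the red $k$-wall is at least the blue $k$-wall.*

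**Proof** The terms do not fit together, so for some $k$ the red wall is at least the blue wall. No point meets both requirements on this good. If $k$ were outside one term's shape, a point of $Q$ satisfying the other term would meet both. ■

For a set $S$ of goods, let $R_S(Q)$ be the number of known red terms that are live in $Q$ and whose shape *contains* $S$. Define $B_S(Q)$ in the same way for blue terms. These counts cannot increase when $Q$ shrinks, and cannot decrease when a term becomes known.

For every box $Q$ and good $k$ we keep a set $Z(Q,k)$ of half-integers. Cutting coordinate $k$ at these positions divides $Q$ into its *$k$-pieces*. The sets depend only on the sequence of terms found so far, so they cost no queries.

**Lemma 6** *Let $t>1$. As long as the known terms are in conflict, the sets $Z(Q,k)$ can be maintained, without ever deleting an element, so that the following hold.*

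*(a) If $k\in S$ and $Q'$ is a $k$-piece of $Q$, then $R_S(Q')\le R_S(Q)/t$ and $B_S(Q')\le B_S(Q)/t$.*

*(b) If $S\cap T=\{k\}$, then a known red term with shape $S$ in $Q$ and a known blue term with shape $T$ in $Q$ are never live in the same $k$-piece of $Q$.*

*(c) $|Z(Q,k)|=O(t\log m\log L)$.*

**Proof** Fix a balanced binary search tree whose nodes are $\frac12,\frac32,\dots,L-\frac12$. It has $\ell=O(\log L)$ levels. The sets start empty. We apply two rules after each new term.

*First rule.* For each $S$ containing $k$, consider the multiset of $k$-walls of the terms counted by $R_S(Q)$. Select every node whose subtree holds more than $R_S(Q)/t$ of these walls, and add it to $Z(Q,k)$. Do the same for blue.

Every ancestor of a selected node is selected. So each maximal run of consecutive unselected positions is the subtree of an unselected node, and holds at most $R_S(Q)/t$ walls. The walls of the terms counted by $R_S(Q')$ all lie in one such run. This proves (a).

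Consider the period during which $2^j\le R_S(Q)<2^{j+1}$. The subtree of any node selected in this period holds more than $2^j/t$ of the walls present at the end of the period. There are fewer than $2^{j+1}$ of those walls, so at most $2t$ nodes are selected on each level. There are $O(\log m)$ periods, and the rule adds $O(t\ell\log m)$ nodes in all.

*Second rule.* Suppose $S\cap T=\{k\}$, and there are known red terms of shape $S$ and known blue terms of shape $T$ in $Q$. By Lemma 5, the largest of these blue $k$-walls is at most the smallest of these red $k$-walls. The closed interval between them contains a unique node of least depth, which we add to $Z(Q,k)$. None of these red terms is live below this node, and none of these blue terms is live above it. This proves (b).

As terms arrive, the interval can only shrink. Whenever the chosen node changes, its depth increases. So each pair $(S,T)$ adds at most $\ell$ nodes. The number of sets and pairs is constant, which proves (c). ■

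We say that $X$ has *level* 0. For every good $k$, the current $k$-pieces of a box of level $h$ have level $h+1$. Boxes of the same level may overlap. Keeping the pieces for all $d$ goods means that we never have to revise a choice of direction.

### 4.2 Bounding the Number of Levels

Call a box *clear* if no known red term is live in it, or no known blue term is live in it.

**Lemma 7** *There are constants $\theta>0$ and $H$, with $\theta H\le\rho+\varepsilon/2$, such that the following holds for $t=m^\theta$ and all sufficiently large $m$. Whenever the known terms are in conflict, every $x\in X$ lies in a clear box of level at most $H$.*

**Proof** Choose $\delta\in(0,\frac12)$ with $\rho/(1-\delta)^2\le\rho+\varepsilon/4$. Define

$$\gamma=\delta2^{-d},\qquad\Lambda=\frac2\gamma,\qquad\kappa=\frac\gamma4\min(\sigma,\tau,\rho),\qquad\lambda=\frac{2(1-\delta)^2\kappa}{\rho}.$$

Note that $\lambda\le\gamma/2$. None of these constants depends on $\theta$, which we choose at the end. Take $m$ large enough that $\ln t\ge1$. Then $\eta=\kappa/(\sigma\ln t)$ and $\eta'=\kappa/(\tau\ln t)$ lie in $(0,1)$. We use the potentials

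$$\Phi_R(Q)=\sum_S\Lambda^{|S|}R_S(Q)^\eta,\qquad\Phi_B(Q)=\sum_T\Lambda^{|T|}B_T(Q)^{\eta'},$$

where the sums run over all sets of goods. Let $\Phi=\Phi_R\Phi_B$. If $Q$ is not clear, the summands for the empty set show that $\Phi(Q)\ge1$.

We claim that if $Q$ is not clear, then there is a good $k$ such that

$$\Phi(Q')\le e^{-\lambda}\Phi(Q)\quad\text{for every $k$-piece $Q'$ of $Q$.}\tag{2}$$

Call $S$ *red-heavy* if its summand is at least $\gamma\Phi_R(Q)$, and define *blue-heavy* in the same way. The sets that are not heavy contribute at most a $\delta$ fraction of each potential.

Let $R_S^+$ count the known red terms live in $Q$ whose shape strictly contains $S$. Then $R_S^+\le\sum_{k\notin S}R_{S\cup\{k\}}(Q)$. Since $\eta\le1$,

$$\Lambda^{|S|}(R_S^+)^\eta\le\frac1\Lambda\sum_{k\notin S}\Lambda^{|S|+1}R_{S\cup\{k\}}(Q)^\eta\le\frac\gamma2\Phi_R(Q).\tag{3}$$

So a red-heavy set has $R_S(Q)>R_S^+$, and is the exact shape of some known live red term. The same holds for blue. By Lemma 5, every red-heavy set meets every blue-heavy set. There are two cases.

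*Case 1: some red-heavy $S$ and blue-heavy $T$ have $S\cap T=\{k\}$.* Let $Q'$ be a $k$-piece. By Lemma 6(b), one of the two groups of terms has no member live in $Q'$. Suppose it is the red terms of shape $S$; the other case is symmetric. Then $R_S(Q')\le R_S^+$. By (3), the summand of $S$ falls by at least $\gamma\Phi_R(Q)/2$, and no summand of either potential rises. Hence

$$\Phi(Q')\le(1-\gamma/2)\Phi(Q)\le e^{-\lambda}\Phi(Q).$$

*Case 2: every red-heavy set shares at least two goods with every blue-heavy set.* Draw $S$ and $T$ independently, with probabilities proportional to their summands in $\Phi_R(Q)$ and $\Phi_B(Q)$. Let $\alpha_k=\Pr[k\in S]$ and $\beta_k=\Pr[k\in T]$. Then

$$\sum_k\alpha_k\beta_k=\mathbf E\,|S\cap T|\ge2(1-\delta)^2.$$

Choose $k$ with $\alpha_k\beta_k\ge2(1-\delta)^2/d$, and let $Q'$ be a $k$-piece. By Lemma 6(a), each red summand with $k\in S$ is multiplied by at most $t^{-\eta}=e^{-\kappa/\sigma}$. Since $\kappa/\sigma\le\delta$, we have $1-e^{-\kappa/\sigma}\ge(1-\delta)\kappa/\sigma$. Therefore

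$$\frac{\Phi_R(Q')}{\Phi_R(Q)}\le1-\alpha_k(1-e^{-\kappa/\sigma})\le\exp\big(-(1-\delta)\kappa\alpha_k/\sigma\big).$$

The same bound holds for blue, with $\beta_k/\tau$ in place of $\alpha_k/\sigma$. Finally,

$$\frac{\alpha_k}\sigma+\frac{\beta_k}\tau\ge2\sqrt{\frac{\alpha_k\beta_k}{\sigma\tau}}\ge\frac{2(1-\delta)}\rho .$$

Multiplying the red and blue bounds gives (2).

At level 0 we have $\Phi(X)\le(1+\Lambda)^{2d}m^{\sigma\eta+\tau\eta'}=(1+\Lambda)^{2d}e^{2\kappa/\theta}$. Let

$$H=\left\lfloor\frac{2\kappa/\theta+2d\ln(1+\Lambda)}{\lambda}\right\rfloor+1.$$

Start from $X$. While the current box is not clear, choose $k$ as in (2) and move to the $k$-piece containing $x$. After $H$ moves the potential would be below 1, so we reach a clear box by level $H$. Moreover,

$$\theta H\le\frac\rho{(1-\delta)^2}+\theta\left(\frac{2d\ln(1+\Lambda)}\lambda+1\right),$$

which is at most $\rho+\varepsilon/2$ for small enough $\theta$. ■

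Case 1 explains why the exponent involves $d/2$. A conflict over a single good is removed by one cut. A conflict that survives repeated cutting needs at least two goods, and the left and right shoes of Section 3 use exactly two.

### 4.3 The Elicitation Procedure

**Proof of Theorem 4** Since $m$ only specifies upper bounds, we may assume that it is large. Take $t$ and $H$ from Lemma 7. Start with no known terms, and never repeat a query.

1. If some allocation satisfies a known red term and a known blue term, output it.
2. Consider each current box of level at most $H$. If no known red term is live in it, query $f$ at its top corner. If no known blue term is live in it, query $g$ at $u-x$, where $x$ is its bottom corner.
3. As soon as an answer is 1, lower the coordinates of the queried bundle one at a time by binary search, keeping the value 1. Add the resulting bundle to that bidder's known terms, and return to step 1.
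4. If all answers are 0, give everything to the first bidder if $f(u)=1$, and to the second bidder otherwise.

Step 3 finds a minimal bundle of value 1, which must be a term. This term is live in the box that was queried, so it is new. Hence step 3 runs at most $m^\sigma+m^\tau$ times, with $O(\log L)$ queries each time.

An output in step 1 has welfare 2. Suppose instead that we reach step 4. By Lemma 7 and monotonicity, every $x$ has $f(x)=0$ or $g(u-x)=0$. At most one bidder can be satisfied, so this output is optimal too.

It remains to count the queries in step 2. Cuts are never deleted, and a new cut replaces at most one piece by two. So over the whole run, a box $Q$ has at most $2|Z(Q,k)|+1$ distinct $k$-pieces, where $Z(Q,k)$ is the final set. By Lemma 6(c) and induction on the level, the number of boxes that ever have level at most $H$ is

$$O\big((t\log m\log L)^H\big)=O\big(m^{\rho+\varepsilon}\log^HL\big).$$

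Each of them accounts for at most two queries. ■

## 5. Boolean-Valued Versus Integer-Valued Preferences

Theorem 8 of Blum et al. (2004) reduces real-valued elicitation to boolean elicitation, with an overhead quadratic in the number of distinct values. For $m$-term preferences, this adds 2 to the exponent. For polynomially bounded integer values we can do better by treating value as another good. The exponent in the upper bound then rises by at most $1/\sqrt{8d}$.

**Theorem 8** *Fix $d\ge1$ and $\sigma,\tau,\varepsilon>0$. Consider two DNF preferences with at most $m^\sigma$ and $m^\tau$ terms and with integer values at most $V$. An optimal allocation can be found deterministically with*

$$O\Big(\big(m^{\sqrt{(d+1)\sigma\tau/2}+\varepsilon}+m^\sigma+m^\tau\big)\log^C(LV)\Big)$$

*value queries, where $C$ depends only on the fixed parameters.*

**Proof** To test whether welfare $W$ is attainable, introduce a new good with $W$ units. Let $F(x,y)=1$ exactly when $f(x)+y\ge W$, and define $G$ from $g$ in the same way. Then $F$ is a boolean DNF preference. It has the term $(a,\max(0,W-v))$ for each term $(a,v)$ of $f$, and the additional term $(0,W)$. A value query to $F$ takes one value query to $f$. The same holds for $G$.

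If $F(x,y)=G(u-x,W-y)=1$, adding the two inequalities gives $f(x)+g(u-x)\ge W$. Conversely, if $x$ has welfare at least $W$, then $y=\max(0,W-f(x))$ satisfies both bidders. So Theorem 4, with $d+1$ goods, finds an allocation of welfare at least $W$ whenever one exists. The additional terms change $m$ by only a constant factor. Binary search over $W\in\{0,\dots,2V\}$ completes the proof. ■

The extra good cannot in general be avoided, because the hard instance allows the reverse exchange.

**Theorem 9** *For DNF preferences with integer values at most $L+1$, the conclusion of Theorem 1 holds whenever $d\ge2rs-1$.*

**Proof** Take the instance of Section 3 on $d+1$ goods, numbered so that good $d+1$ is the right shoe of some style. Delete that good. Replace each term $a$ by the bundle $(a_1,\dots,a_d)$ with value $L+1-a_{d+1}$. We keep the names $f_z,g_z,f_0,g_0$ for the new preferences.

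One bidder alone gets value at most $L+1$. Two terms $a$ and $a'$ have total value at least $L+2$ exactly when $a_{d+1}+a'_{d+1}\le L$. So welfare $L+2$ requires two terms that fit together in the original instance, and only the hidden terms do. All left shoes are still present, so an optimal allocation still determines $z$.

Suppose a value query $x$ gets different answers from $f_z$ and $f_0$. Then the hidden term fits in $x$ and is worth more than every public term that fits. In the original instance, the hidden term is therefore strictly cheapest under the price function

$$(L+1)\sum_{k\le d}\max(0,y_k-x_k)+y_{d+1}.$$

Next suppose a demand query $\pi$ gets different answers. As before, we perturb it to make maximizers unique. The answer $x$ of $f_z$ has $f_z(x)>f_0(x)$, so its value comes from the hidden term. By uniqueness, $f_z(x)-\pi(x)>f_0(y)-\pi(y)$ for every bundle $y$. So the hidden term has strictly larger value minus price than every public term. In the original instance, it is strictly cheapest under the price function $\pi(y_1,\dots,y_d)+y_{d+1}$.

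In both cases Lemma 3 bounds the probability by $O(N^{-rs})$, and the same holds for the column bidder. The last paragraph of the proof of Theorem 1 now applies unchanged. ■

In particular, with $d=2r^2-1$ goods, $m$ terms per bidder, and polynomially bounded supplies and values, the worst-case number of queries is $m^{r+o(1)}$.

## 6. More Bidders and Truthfulness

A group of bidders with DNF preferences acts like one bidder with a longer DNF preference. This extends the square-root dependence on $d$ to any fixed number of bidders, though without a sharp constant.

**Corollary 10** *Fix $d\geq1$ and $K\ge2$. For $K$ bidders with $m$-term DNF preferences and integer values at most $V$, an allocation maximizing the sum of their values can be found with $O(m^{K\sqrt{2d+2}}\log^C(LV))$ value queries, where $C$ depends only on $d$ and $K$.*

**Proof** Add bidders of value zero until there are $2^j<2K$ bidders. For a group $I$, let $f_I(x)$ be the best welfare that $I$ can obtain from the supply $x$. This is a DNF preference with at most $(m+1)^{|I|}$ terms, obtained by summing at most one term from each member. Its values are at most $KV$.

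Let $\rho=\sqrt{(d+1)/2}$. If $|I|=2^{i+1}$, Theorem 8 evaluates $f_I(x)$ with $O(m^{2^i\rho+\varepsilon})$ value queries to the two halves of $I$, up to polylogarithmic factors. It also divides $x$ optimally between the halves. Applying this recursively gives the exponent $(2^j-1)\rho+j\varepsilon$, which is at most $2K\rho=K\sqrt{2d+2}$ for small $\varepsilon$. ■

The lower bounds extend to $K$ bidders by adding bidders of value zero. So for each fixed $K$, with polynomially bounded supplies and values, the exponent is $\Theta(\sqrt d)$.

Our algorithms find exact optima, so the method of Conen and Sandholm (2001) applies to them. Running the elicitor once more without each bidder determines the Vickrey-Clarke-Groves payments. For bidders with private values and quasilinear utilities, these payments make truthful answering an ex post equilibrium. The exponents are unchanged.

## 7. Conclusions and Open Problems

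For two boolean DNF bidders, $d=2r^2$ goods and polynomially bounded supplies, elicitation has exponent $r$ and learning has exponent $r^2$. Item-price demand queries and randomization do not lower the exponent of elicitation. A worst case is obtained by placing Angluin's shoes in the grid of Blum et al.

For other values of $d$, with equal numbers of terms, our upper and lower exponents differ by less than 1.

**Open Problem 1** *What is the exact exponent for two boolean $m$-term bidders when $d/2$ is not a perfect square? For $d=4$ it lies between $1$ and $\sqrt2$.*

Corollary 10 treats a group of bidders as an arbitrary DNF preference. It does not use the fact that the group's terms are sums of its members' terms.

**Open Problem 2** *Is the exponent for $K$ bidders $O(\sqrt d+K)$, with an absolute implied constant?*

## References

Geir Agnarsson. The number of outside corners of monomial ideals. *Journal of Pure and Applied Algebra*, 117–118:3–21, 1997.

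Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Avrim Blum, Jeffrey Jackson, Tuomas Sandholm, and Martin Zinkevich. Preference elicitation and query learning. *Journal of Machine Learning Research*, 5:649–667, 2004.

Liad Blumrosen and Noam Nisan. On the computational power of demand queries. *SIAM Journal on Computing*, 39(4):1372–1391, 2009.

Wolfram Conen and Tuomas Sandholm. Preference elicitation in combinatorial auctions. In *Proceedings of the ACM Conference on Electronic Commerce*, pages 256–259, 2001.

Shahar Dobzinski and Noam Nisan. Mechanisms for multi-unit auctions. *Journal of Artificial Intelligence Research*, 37:85–98, 2010.

Adrian Dumitrescu, Joseph S. B. Mitchell, and Micha Sharir. Binary space partitions for axis-parallel segments, rectangles, and hyperrectangles. *Discrete and Computational Geometry*, 31(2):207–227, 2004.

Paul W. Goldberg, Edwin Lock, and Francisco Marmolejo-Cossío. Learning strong substitutes demand via queries. arXiv:2005.01496, 2020.

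Dimitrios Gunopulos, Roni Khardon, Heikki Mannila, and Hannu Toivonen. Data mining, hypergraph transversals, and machine learning. In *Proceedings of the ACM Symposium on Principles of Database Systems*, pages 209–216, 1997.

John H. Halton. On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals. *Numerische Mathematik*, 2:84–90, 1960.

Piotr Krysta, Orestis Telelis, and Carmine Ventre. Mechanisms for multi-unit combinatorial auctions with a few distinct goods. *Journal of Artificial Intelligence Research*, 53:721–744, 2015.

Sébastien Lahaie and David Parkes. Applying learning algorithms to preference elicitation. In *Proceedings of the ACM Conference on Electronic Commerce*, 2004.

Moni Naor and Avishai Wool. The load, capacity, and availability of quorum systems. *SIAM Journal on Computing*, 27(2):423–447, 1998.

Noam Nisan and Ilya Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129(1):192–224, 2006.

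Michael S. Paterson and F. Frances Yao. Optimal binary space partitions for orthogonal objects. *Journal of Algorithms*, 13(1):99–113, 1992.

Günter Rote and Robert F. Tichy. Quasi-Monte-Carlo methods and the dispersion of point sequences. *Mathematical and Computer Modelling*, 23(8–9):9–23, 1996.
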